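\documentclass[11pt,a4paper]{article}

\usepackage{amssymb, amsmath, amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\cov}{\mathbf{Cov}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem*{example}{Example}

\begin{document}

\begin{center}
{\LARGE The information in Hill type plots\\[4pt]
of the norms of extremal samples}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{abstract}
Let $\widehat\gamma_j$ be the tail index estimator given by the normalized
$p$-norm of the $j$ largest log-excesses of a sample. For larger $p$ its plot
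against $j$ is smoother than the Hill plot. We ask how much information this
costs, and determine the asymptotic Fisher information of
$(\widehat\gamma_j)_{d<j\le k}$ in the Pareto model, where $d=o(k)$.
For $p\le 6$ nothing is lost. For every real $p>6$, omitting only the first two
points of the plot destroys a positive proportion of the information in all $k$
extremes. More precisely, for $r<p/6$ the proportion that survives the omission
of $2r$ points is $\prod_{l=1}^r (2\sin (\pi l/p))^4$, and once the largest such
$r$ is reached, further omissions cause no loss. We prove local asymptotic
normality and, unless $p$ is a multiple of 6, we construct a weighted average
of the plot that attains the final bound.
\end{abstract}

\section{Introduction} \label{sect:intro}

Consider an iid sample with order statistics $X_{1,n}\le\ldots\le X_{n,n}$,
whose quantile function has the form
\begin{equation} \label{eq:quant}
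Q(1-s)=s^{-\gamma}\ell(s),
\end{equation}
with $\gamma>0$ and $\ell$ slowly varying at 0. The case $\ell\equiv1$ is the
strict Pareto model. For a fixed real $p>0$ put
\begin{equation} \label{eq:est}
\widehat\gamma_j=\left(\frac{1}{j\,\Gamma(p+1)}\sum_{i=1}^j
\left(\log\frac{X_{n+1-i,n}}{X_{n-j,n}}\right)^p\right)^{1/p}.
\end{equation}

The choice $p=1$ is due to Hill \cite{Hill}, and the second moment was used by
Dekkers et al.~\cite{DEH}. General $p$ was studied by Gomes and Martins
\cite{GM}, Segers \cite{Segers01}, and Kevei, Oluoch and Viharos \cite{KOV};
see Henriques-Rodrigues et al.~\cite{HCG} for recent developments. The
asymptotic variance of $\sqrt k(\widehat\gamma_k-\gamma)$ is $\gamma^2v_p$, where
\begin{equation} \label{eq:vp}
v_p=\frac1{p^2}\left(\frac{\Gamma(2p+1)}{\Gamma(p+1)^2}-1\right).
\end{equation}
This is smallest at $p=1$ (see \cite{Segers01}) and grows exponentially in $p$.
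In favor of larger $p$, it was observed in \cite{KOV} that the plot
$j\mapsto\widehat\gamma_j$ becomes smoother.

The variance at one point does not tell us what can be learned from a whole
plot. Resnick and St\u{a}ric\u{a} \cite{RS97,RS99} averaged the Hill and the
moment estimator over $j$. Drees \cite{Drees} considered mixtures of Pickands
estimators, and Segers \cite{Segers05} showed that suitably generalized mixtures
reach the variance of the maximum likelihood estimator. These papers analyze
particular functionals of a plot. We ask how much information about $\gamma$ the
plot itself contains, however it is used. We are not aware of earlier work on
this question.

The full sequence $\widehat\gamma_1,\ldots,\widehat\gamma_k$ determines the top
$k$ log-spacings recursively, so in the strict Pareto model its Fisher
information is $k/\gamma^2$. The first few points of a plot are erratic, however,
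and are commonly ignored. Let $I_{d,k}$ be the Fisher information of
$(\widehat\gamma_{d+1},\ldots,\widehat\gamma_k)$ in this model. No observation is
trimmed here: the largest ones still enter every $\widehat\gamma_j$. One would
expect that $I_{d,k}\sim k/\gamma^2$ for fixed $d$. This is true for $p\le6$, but
\[
\lim_{k\to\infty}\frac{\gamma^2 I_{2,k}}{k}=\left(2\sin\frac\pi p\right)^4<1
\quad\text{for every } p>6.
\]
For $p=10$, one of the values used in \cite{KOV}, the omission of two points
destroys about $85\%$ of the information.

The threshold appears because the root $e^{2\pi\ii/p}$ of $w^p=1$ crosses the
line $\Re w=1/2$ at $p=6$. The same crossing is behind the phase transition of
cyclic urns, see Janson \cite{Janson} and M\"uller and Neininger \cite{MN}.
It is also classical that a Gaussian moving average whose transfer function has
a Blaschke factor fails to determine its driving noise. This goes back to
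Karhunen and L\'evy, and the self-similar case is treated by Alili and Wu
\cite{AW}. We use that idea in Lemma \ref{lemma:span}. It concerns only the
Gaussian limit of the plot, and gives only a lower bound for $I_{d,k}$. Indeed,
the Gaussian limit is the same for $d=0$ and for $d=2$. Most of our work is on
the exact, nonlinear problem.

\smallskip

Section \ref{sect:info} contains the main results. Theorem \ref{thm:structure}
identifies what the plot retains and what it loses, and Theorem \ref{thm:info}
gives the information and local asymptotic normality. In Section
\ref{sect:normality} we find the optimal weighted averages of the plot, under
the second order assumptions of \cite{KOV}. Numerical values are listed in
Section \ref{sect:num}, and the longer proofs are postponed to Section
\ref{sect:proofs}.

\section{Information} \label{sect:info}

We use the representation $X_{n+1-i,n}=Q(1-U_{i,n})$ by uniform order
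statistics. The variables $E_j=j\log(U_{j+1,n}/U_{j,n})$ are iid standard
exponential, and we extend them to an infinite iid sequence. Put
\[
\Delta_j=\frac{E_j}{j},\quad x_j=\sum_{m<j}\Delta_m,\quad
T_j=\sum_{i=1}^j(x_{j+1}-x_i)^p,\quad \overline T_j=\frac{T_j}{j\,\Gamma(p+1)}.
\]
Since $\sum(E_j-1)/j$ converges, $x_j-\log j$ has a finite limit a.s.
In this section $\ell\equiv1$. Then
$\widehat\gamma_j^{\,p}=\gamma^p\,\overline T_j$, the sample size plays no role,
and the plot generates the $\sigma$-algebra
\[
\cF_{d,k}=\sigma(T_{d+1},\ldots,T_k).
\]

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and the
norm of the real space $L^2=L^2(0,1)$. For $f\in L^2$ let
\[
W_k(f)=\frac1{\sqrt k}\sum_{j=1}^kf_{j,k}(E_j-1),\qquad
f_{j,k}=k\int_{(j-1)/k}^{j/k}f(s)\,\dd s.
\]
We have $\E W_k(f)^2\le\|f\|_2^2$. Since $\max_j|f_{j,k}|=o(\sqrt k)$, also
$\E e^{W_k(f)}\to e^{\|f\|_2^2/2}$ for each $f$. Thus $W_k(f)$ is asymptotically
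normal, and $W_k(f)^2$ and $e^{W_k(f)}$ are uniformly integrable for $k$ large.

We begin by linearizing one point of the plot. For $0<s,t\le1$ define
\[
\psi(s)=\frac{1}{s\,\Gamma(p+1)}\int_0^s(-\log u)^{p-1}\dd u,\qquad
\psi_t(s)=\frac1t\,\psi\left(\frac st\right)I(s\le t).
\]

\begin{lemma} \label{lemma:lin}
We have $\|\psi\|_2^2=v_p$ and $\E(\overline T_j-1)^2=p^2v_p/j$. For each
$t\in(0,1]$
\[
\sqrt k\,(\overline T_{\lceil kt\rceil}-1)-pW_k(\psi_t)\to0
\quad\text{in mean square.}
\]
\end{lemma}

\begin{proof}
The second identity holds because $T_j$ is distributed as
$E_1^p+\ldots+E_j^p$. Let $g(s)=(-\log s)^p/\Gamma(p+1)$ and
$\bar g(s)=s^{-1}\int_0^sg$. Then $\bar g-g=p\psi$ and
$(s\bar g^2)'=g^2-(\bar g-g)^2$, and integration gives the first identity.

Integration by parts in $E_m$ yields
\[
j\,\cov(\overline T_j,E_m)=\frac{p}{\Gamma(p+1)}\,
\E\Big[E_m\,\frac1m\sum_{i\le m}(x_{j+1}-x_i)^{p-1}\Big]\ge0.
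\]
If $m=\lceil js\rceil$, $0<s<1$, then the average over $i$ has lower limit at
least $\Gamma(p+1)\psi(s)$ a.s., so the left-hand side has lower limit at least
$p\psi(s)$. By Fatou's lemma
$\liminf\cov(\sqrt j\,\overline T_j,W_j(\psi))\ge p\|\psi\|_2^2$. Expanding the
square we get $\sqrt j(\overline T_j-1)-pW_j(\psi)\to0$ in mean square. Finally,
$W_k(\psi_{j/k})=\sqrt{k/j}\,W_j(\psi)$, and $t\mapsto\psi_t$ is continuous in
$L^2$.
\end{proof}

Let $r_p=\lceil p/6\rceil-1$ be the number of positive integers smaller than
$p/6$, and let $\omega_l=e^{2\pi\ii l/p}$. For $0\le r\le r_p$ denote by
$\cN_r\subset L^2$ the $2r$-dimensional space spanned by the real and imaginary
parts of $t^{\omega_l-1}$, $1\le l\le r$, and by $\Pi_r$ the orthogonal
projection onto it. Put
\[
e_r=\prod_{l=1}^r\left(2\sin\frac{\pi l}{p}\right)^4,\qquad
B_r(w)=\prod_{0<|l|\le r}\frac{w-\omega_l}{w-1+\overline{\omega}_l}.
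\]
Then $1=e_0>e_1>\ldots>e_{r_p}$, and $B_r(1)=\sqrt{e_r}$.

The Mellin transform $\widehat f(w)=\int_0^1f(s)s^{w-1}\dd s$ maps complex $L^2$
isometrically onto the Hardy space $H^2$ of the half-plane $\Re w>1/2$.
By the Beurling--Lax theorem \cite{Lax,Hoffman}, for $0\ne g\in H^2$ the closed
span of the functions $t^{w-1}g(w)$, $0<t\le1$, is $BH^2$, where $B$ is the inner
factor of $g$.

\begin{lemma} \label{lemma:span}
The closed span of $\{\psi_t:0<t\le1\}$ is $\cN_{r_p}^\perp$. For $r\le r_p$ the
function $1-\Pi_r1$ has Mellin transform $B_r(1)B_r(w)/w$ and squared norm $e_r$.
\end{lemma}

\begin{proof}
By Fubini's theorem
\begin{equation} \label{eq:mellin}
\widehat\psi(w)=\frac{1-w^{-p}}{p(w-1)},\qquad
\widehat\psi_t(w)=t^{w-1}\widehat\psi(w).
\end{equation}
The zeros of $\widehat\psi$ in $\Re w>1/2$ are $\omega_l$, $0<|l|\le r_p$, and
they are simple. There is no singular inner factor, because $\widehat\psi$ is
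analytic across the boundary line and $\widehat\psi(w)\sim1/(pw)$ at infinity.
So the inner factor is $B_{r_p}$. On the other hand, $f\perp\cN_r$ means that
$\widehat f(\omega_l)=0$ for $0<|l|\le r$, that is $\widehat f\in B_rH^2$.
This proves the first claim. The transform $1/w$ of the constant 1 is the
reproducing kernel of $H^2$ at the point 1, so its projection onto $B_rH^2$ is
$B_r(1)B_r(w)/w$.
\end{proof}

In the next two theorems $k\to\infty$, and we assume that
\begin{equation} \label{eq:cases}
\begin{split}
\text{either }\ & d=2r \ \text{ for a fixed } r\in\{0,\ldots,r_p\},\\
\text{or }\ & 2r_p\le d=d_k=o(k)\ \text{ and }\ r=r_p.
\end{split}
\end{equation}
The first theorem says that the plot asymptotically determines the linear
statistics orthogonal to $\cN_r$, and is asymptotically independent of those in
$\cN_r$.

\begin{theorem} \label{thm:structure}
Let $p>0$ and assume \eqref{eq:cases}.
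\begin{itemize}
\item[(i)] If $f\perp\cN_r$, then $W_k(f)-\E[W_k(f)\mid\cF_{d,k}]\to0$ in mean
square.
\item[(ii)] If $h\in\cN_r$, then
$\E[e^{W_k(h)}\mid\cF_{d,k}]\to e^{\|h\|_2^2/2}$ in mean.
\end{itemize}
\end{theorem}

The two lemmas immediately give the easy part of this:
\begin{equation} \label{eq:easy}
\text{the conclusion of (i) holds for all } f\perp\cN_{r_p}
\text{ and all } d=o(k).
\end{equation}
The rest is proved in Section \ref{sect:proofs}. We can now answer our question.

\begin{theorem} \label{thm:info}
Let $p>0$ and assume \eqref{eq:cases}. In the strict Pareto model
\[
\lim_{k\to\infty}\frac{\gamma^2I_{d,k}}{k}
=e_r=\prod_{l=1}^r\left(2\sin\frac{\pi l}{p}\right)^4.
\]
Moreover, for each $t\in\R$ the log-likelihood ratio of
$(\widehat\gamma_j)_{d<j\le k}$ for $\gamma(1+t/\sqrt k)$ against $\gamma$ equals
\[
tZ_k-t^2e_r/2+o_\p(1),\quad\text{where }\
Z_k\stackrel{\mathcal D}{\longrightarrow}N(0,e_r).
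\]
\end{theorem}

\begin{proof}
The plot is a function of the observed variables $\gamma E_1,\ldots,\gamma E_k$.
Their score is $\sqrt k\,W_k(1)/\gamma$, and their likelihood ratio is
$\Lambda_k=\exp\{tW_k(1)-t^2/2+o_\p(1)\}$. The score and the likelihood ratio of
the plot are the conditional expectations of these given $\cF_{d,k}$. Hence
$\gamma^2I_{d,k}/k=\E Z_k^2$ with $Z_k=\E[W_k(1)\mid\cF_{d,k}]$.

Write $1=f+h$ with $h=\Pi_r1$. By Jensen's inequality and Theorem
\ref{thm:structure}(ii), for every real $s$
\[
s\,\E[W_k(h)\mid\cF_{d,k}]\le s^2\|h\|_2^2/2+o_\p(1).
\]
Taking small $s$ of either sign we see that this conditional expectation tends to
0 in probability, and by uniform integrability in mean square. With part (i) we
obtain $Z_k-W_k(f)\to0$ in mean square. As $\|f\|_2^2=e_r$, this gives the limit
of $\E Z_k^2$ and the limit law of $Z_k$.

For fixed $c$, on the event $\{|Z_k|\le c\}\in\cF_{d,k}$ the difference of
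$\Lambda_k$ and $\exp\{tZ_k+tW_k(h)-t^2/2\}$ tends to 0 in mean, again by uniform
integrability. Now condition on $\cF_{d,k}$, and use (ii) and
$\|h\|_2^2=1-e_r$.
\end{proof}

By H\'ajek's convolution theorem \cite{Hajek}, if $\gamma_k^*$ is any regular
estimator based on $(\widehat\gamma_j)_{d<j\le k}$, then the limit law of
$\sqrt k(\gamma_k^*-\gamma)$ has $N(0,\gamma^2/e_r)$ as a convolution factor.
This bound persists in every model that contains the strict Pareto family.

The only fixed values of $d$ not covered by \eqref{eq:cases} are the odd numbers
$d=2r+1<2r_p$. For these, monotonicity in $d$ places the limit points of
$\gamma^2I_{d,k}/k$ in $[e_{r+1},e_r]$. We do not determine them.

\section{Asymptotic normality of averages} \label{sect:normality}

We return to the general model \eqref{eq:quant}, with $k=k_n\to\infty$ and
$k/n\to0$. Suppose that there is a function $A$, regularly varying and tending to
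0 at 0, such that
\begin{equation} \label{eq:second}
\sup_{1/2\le u\le1}\left|\log\frac{\ell(uv)}{\ell(v)}\right|=O(A(v))
\ \text{ as } v\downarrow0,\qquad \sqrt k\,A(k/n)\to0.
\end{equation}
The assumptions of Theorem 3.4 in \cite{KOV} imply this with $A=a/\ell$.

Let $\mathcal M$ be the set of signed measures $\mu$ on $(0,1]$ with total mass 1
and $\int t^{-1/2}|\mu|(\dd t)<\infty$. For $\mu\in\mathcal M$ and $d=o(k)$ put
\[
\widetilde\gamma_\mu=\left(\frac{1}{\mu((d/k,1])}\int_{(d/k,1]}
\widehat\gamma_{\lceil kt\rceil}^{\,p}\,\mu(\dd t)\right)_+^{1/p},\qquad
f_\mu=\int\psi_t\,\mu(\dd t).
\]
The last integral converges in $L^2$, since $\|\psi_t\|_2^2=v_p/t$.

\begin{proposition} \label{prop:clt}
Under \eqref{eq:quant} and \eqref{eq:second}, for each $\mu\in\mathcal M$
\[
\sqrt k\,(\widetilde\gamma_\mu-\gamma)=\gamma W_k(f_\mu)+o_\p(1)
\stackrel{\mathcal D}{\longrightarrow}N(0,\gamma^2\|f_\mu\|_2^2).
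\]
\end{proposition}

\begin{theorem} \label{thm:opt}
The infimum of this asymptotic variance over $\mathcal M$ is $\gamma^2/e_{r_p}$.
It is attained if and only if $p$ is not a multiple of 6, and then the optimal
measure is determined by
\begin{equation} \label{eq:mu}
\int t^{w-1}\mu(\dd t)=\frac{p\,(w-1)\,B_{r_p}(w)}{B_{r_p}(1)\,w\,(1-w^{-p})},
\qquad\Re w>1/2.
\end{equation}
For $p<6$ the optimal average differs from the Hill estimator based on $k$
extremes by $o_\p(k^{-1/2})$.
\end{theorem}

\begin{proof}
Put $r=r_p$. By \eqref{eq:mellin} $\langle\psi_t,1\rangle=1$, so
$\langle f_\mu,1-\Pi_r1\rangle=\langle f_\mu,1\rangle=1$. Hence
$\|f_\mu\|_2^2\ge1/e_r$, with equality if and only if $f_\mu=(1-\Pi_r1)/e_r$.
By Lemma \ref{lemma:span} this function can be approximated using finitely
supported $\mu\in\mathcal M$, and equality is equivalent to \eqref{eq:mu}.

Let $g(w)$ be the right-hand side of \eqref{eq:mu}. If $p$ is a multiple of 6,
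then $g$ has a pole at $e^{\ii\pi/3}$, while the left-hand side is bounded.
Otherwise $g$ is analytic on $\Re w\ge\sigma_0$ for some $\sigma_0\in(0,1/2)$,
and there
\[
g(w)=\frac{p}{B_r(1)}\sum_{0\le a<1/p}w^{-ap}+O(|w|^{-1}),
\]
the sum being over integers. The constant 1 is the transform of the unit mass
$\delta_1$, and for $a\geq 1$ the function $w^{-ap}$ is that of the density
$(-\log t)^{ap-1}/\Gamma(ap)$. By the Paley--Wiener theorem the remainder is the
transform of a real density $\varphi$ with
$\int_0^1\varphi^2t^{2\sigma_0-1}\dd t<\infty$, and therefore
$\int_0^1|\varphi|t^{-1/2}\dd t<\infty$. Since $g(1)=1$, we have found
$\mu\in\mathcal M$. For $p<6$ we have $f_\mu=1$, and the Hill estimator is the
case $p=1$, $\mu=\delta_1$ of Proposition \ref{prop:clt}.
\end{proof}

\begin{example}
For $p=2,3,4,5$ a partial fraction decomposition of \eqref{eq:mu} gives
\[
\mu(\dd t)=p\,\delta_1(\dd t)+\sum_{l=1}^{p-1}(\omega_l-1)\,t^{-\omega_l}\dd t.
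\]
For instance, $\mu(\dd t)=2\delta_1(\dd t)-2t\,\dd t$ when $p=2$.
\end{example}

\section{Numerical values} \label{sect:num}

Table \ref{tab:eff} shows the efficiency, relative to the Hill estimator, of the
single value $\widehat\gamma_k$ and of the plot with $2\le d=o(k)$. The entries are
the limits given by \eqref{eq:vp} and Theorem \ref{thm:info}. We make no claim
about the speed of convergence.

\begin{table}[h]
\begin{center}
\begin{tabular}{l||c|c|c|c|c|c}
 & $p=2$ & $p=5$ & $p=6$ & $p=7$ & $p=8$ & $p=10$\\
\hline\hline
one value, $1/v_p$ & 0.8 & 0.0996 & 0.0390 & 0.0143 & 0.0050 & 0.0005\\
\hline
plot, $e_{r_p}$ & 1 & 1 & 1 & 0.5670 & 0.3431 & 0.1459
\end{tabular}
\caption{Asymptotic efficiency of one value and of the plot.}
\label{tab:eff}
\end{center}
\end{table}

For $p>12$ the loss occurs in several steps. If $p=20$, then the efficiency is
$0.0096$ for $d=2$, it is $0.0014$ for $d=4$, and $0.00095$ for $6\le d=o(k)$.
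As $p\to\infty$, a Riemann sum gives
\[
\frac1p\log e_{r_p}\to\frac4\pi\int_0^{\pi/6}\log(2\sin x)\,\dd x\approx-0.646,
\]
to be compared with $p^{-1}\log(1/v_p)\to-\log4\approx-1.386$.

A second plot can repair the loss. If $0<|p-p'|\le6$, then the equations $w^p=1$
and $w^{p'}=1$ have no common root with $0<|\arg w|<\pi/3$. The two lost spaces
then intersect trivially, and by \eqref{eq:easy} the two plots together are fully
efficient for any $d=o(k)$.

\section{Proofs} \label{sect:proofs}

Theorem \ref{thm:structure} follows from \eqref{eq:easy} if $r_p=0$, and it is
trivial if $d=0$. In the second case of \eqref{eq:cases}, part (i) is
\eqref{eq:easy}, and part (ii) follows from the case $d=2r_p$, since
$\cF_{d,k}\subset\cF_{2r_p,k}$. Therefore, in Subsections
\ref{sub:der}--\ref{sub:main} we assume that
\[
p>6,\qquad 1\le r\le r_p,\qquad d=2r.
\]
There $n$ is an auxiliary index and not the sample size.

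The spacings that produce a given plot form a $2r$-dimensional surface. We show
that near the observed point, moving on this surface amounts to multiplying $E_j$
by about $1+h(j/k)/\sqrt k$, where $h$ is an arbitrary element of $\cN_r$.

\subsection{The derivative of the plot} \label{sub:der}

Fix $\lambda$ such that
\begin{equation} \label{eq:lambda}
\lambda_0:=1-\cos\frac{2\pi r}{p}<\lambda<
\min\left\{\frac12,\ 1-\cos\frac{2\pi(r+1)}{p}\right\}.
\end{equation}
Each $h\in\cN_r$ satisfies $|h(t)|+t|h'(t)|\le C\|h\|_2\,t^{-\lambda_0}$.
For finite or infinite sequences write
\[
\|y\|=\sup_jj^\lambda|y_j|,\qquad|y|_\infty=\sup_j|y_j|\le\|y\|.
\]
We work in the coordinates $\theta_j=\log E_j$, and call a sequence $\theta$
\emph{regular} if $x_j-\log j$ converges. Regularity holds a.s., and it is not
affected by changing finitely many coordinates. The constants $C$ may depend
(measurably) on $\theta$, but not on $j$, $m$ or $k$.

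We have $T_j-T_{j-1}=p\Delta_jH_j$, where
\[
H_j=\int_0^1\sum_{i\le j}(x_j+s\Delta_j-x_i)^{p-1}\dd s.
\]
So $(T_j)_{d<j\le k}$ is in one-to-one smooth correspondence with
$(G_j)_{d<j\le k}$, where
\[
G_{d+1}=\log T_{d+1},\qquad G_j=\theta_j+\log H_j,\quad j\ge d+2.
\]
Write the derivative of $G_j$ in the direction $y$ as
\[
DG_j(\theta)y=I(j\ge d+2)\,y_j+\sum_{m\le j}a_{jm}y_m,\qquad
a_{jm}=\Delta_mb_{jm}.
\]
For $j\ge d+2$ and $m<j$
\begin{equation} \label{eq:b}
b_{jm}=\frac{p-1}{H_j}\int_0^1\sum_{i\le m}(x_j+s\Delta_j-x_i)^{p-2}\dd s,
\end{equation}
and for $m=j$ the integrand has an additional factor $s$. Put
\[
\kappa(s)=\frac1{\Gamma(p-1)}\int_0^s(-\log u)^{p-2}\dd u.
\]

\begin{lemma} \label{lemma:coef}
Let $\theta$ be regular.
\begin{itemize}
\item[(a)] We have $0\le b_{jm}\le C\sqrt{m/j}$. As $j\to\infty$,
$H_j/j\to\Gamma(p)$ and $\max_{m<j}|b_{jm}-\kappa(m/j)|\to0$.
For $\alpha\in\{\lambda_0,\lambda\}$ and $0<\delta\le1$
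\begin{equation} \label{eq:row}
\sum_{m\le\delta j}a_{jm}m^{-\alpha}\le C\delta^{1/2-\alpha}j^{-\alpha}.
\end{equation}
\item[(b)] There is $\varepsilon_0>0$, depending only on $p$, such that each
$a_{jm}(\theta+z)$ extends analytically to complex $z$ with
$|z|_\infty<\varepsilon_0$, and there
\[
|a_{jm}(\theta+z)-a_{jm}(\theta)|\le C|z|_\infty\,a_{jm}(\theta).
\]
\item[(c)] If $y,z\in\R^k$, $|z|_\infty\le1$, and $DG_j(\theta+z)y=0$ for
$d<j\le k$, then
\[
|y_{j+1}-y_j|\le C\|y\|\,j^{-\lambda-1}(1+E_j+E_{j+1}),\qquad j<k.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $t\in[x_j,x_{j+2}]$ and $i\le j$ the difference $t-x_i-\log(j/i)$ is
bounded, and it tends to 0 uniformly as $i\to\infty$. In particular, for fixed
$a>0$
\begin{equation} \label{eq:powersum}
\sum_{i\le m}(t-x_i)^a\le C\sum_{i\le m}\sqrt{j/i}\le C\sqrt{jm},\qquad m\le j.
\end{equation}
The claims on $H_j$ and $b_{jm}$ follow from this bound and the convergence of
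Riemann sums. Since the sums $\sum_{n\le m<2n}\Delta_m$ are bounded, a dyadic
decomposition gives \eqref{eq:row}.

(b) Passing from $\theta$ to $\theta+z$ multiplies each $\Delta_m$ by
$1+O(|z|_\infty)$. This property is preserved, uniformly, under sums and integrals
of positive terms, under fixed powers, and under products and quotients.

(c) Replacing $\theta$ by $\theta+z$ changes all the differences $x_j-x_i$ by
factors in $[1/e,e]$. So \eqref{eq:powersum}, \eqref{eq:row} and $H_j\ge j/C$
remain valid, and we may argue with $z=0$. The integral in \eqref{eq:b} and $H_j$
are the mean values over $[x_j,x_{j+1}]$ of the functions
$\sum_{i\le m}(t-x_i)^{p-2}$ and $\sum_i(t-x_i)_+^{p-1}$. On $[x_j,x_{j+2}]$ their
derivatives are at most $C\sqrt{jm}$ and $Cj$, respectively. Thus
\[
|b_{j+1,m}-b_{jm}|\le C(\Delta_j+\Delta_{j+1})\sqrt{m/j},\qquad m<j.
\]
For $j\ge d+2$ subtract the equations with indices $j$ and $j+1$. The terms with
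$m<j$ are summed as in \eqref{eq:row}, and the others are at most
$C(\Delta_j+\Delta_{j+1})j^{-\lambda}\|y\|$. For $j\le d+1$ the claim is trivial.
\end{proof}

For regular $\theta$ the measures $\sum_m\Delta_m\delta_{m/n}$ converge vaguely on
$(0,\infty)$ to $\dd s/s$ as $n\to\infty$. The scaling limit of the equations
$DG_j(\theta)y=0$ is therefore
\begin{equation} \label{eq:limit}
Y(t)+\int_0^t\kappa(s/t)Y(s)\frac{\dd s}{s}=0.
\end{equation}
Let $Y$ be continuous and $O(t^{-\lambda})$ at 0. Then the left-hand side is the
derivative of $p\int_0^t\psi(s/t)Y(s)\dd s$. By Lemma \ref{lemma:span}, scaling and
\eqref{eq:lambda}, such a $Y$ solves \eqref{eq:limit} on an interval $(0,\tau)$ if
and only if
\begin{equation} \label{eq:modes}
Y(t)=\sum_{0<|l|\le r}c_l\,t^{\omega_l-1}\quad\text{on }(0,\tau).
\end{equation}

By \eqref{eq:row}, $DG(\theta)=(DG_j(\theta))_{j>d}$ is a bounded operator between
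the spaces of sequences with finite norm $\|\cdot\|$, indexed by $j\geq 1$ and by
$j>d$, respectively. We call a regular $\theta$ \emph{nondegenerate} if this
operator is injective. We complete the plot to a map between $k$-dimensional
spaces by setting
\[
\Theta_k(\theta)=\big((G_j(\theta))_{d<j\le k},\,P_k\theta\big)
\in\R^{k-d}\times\cN_r,\qquad
P_ky=\Pi_r\big(k^\lambda y_{\lceil k\,\cdot\,\rceil}\big).
\]
The target space carries the sum of the norms $\|\cdot\|$ and $\|\cdot\|_2$.
The next proof follows the usual limit operator argument for the stability of
finite sections.

\begin{lemma} \label{lemma:inverse}
If $\theta$ is nondegenerate, then $D\Theta_k(\theta)$ is invertible and
$\|D\Theta_k(\theta)^{-1}\|\le C$ for all large $k$. Moreover, $DG(\theta)$ is
invertible.
\end{lemma}

\begin{proof}
Suppose that along a subsequence there are $y=y^{(k)}\in\R^k$ with $\|y\|=1$ and
$D\Theta_k(\theta)y\to0$ in norm. Choose $n=n_k\le k$ with $n^\lambda|y_n|=1$.
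We pass to further subsequences freely. If $n$ is bounded, then a coordinatewise
limit of $y^{(k)}$ is a nonzero element of the kernel of $DG(\theta)$, which is
excluded.

So let $n\to\infty$ and $k/n\to\tau\in[1,\infty]$. Put
$Y_k(t)=n^\lambda y_{\lceil nt\rceil}$ for $t\le k/n$, so that
$|Y_k(t)|\le t^{-\lambda}$. The measures
$\sum_{m\le k}Y_k(m/n)\Delta_m\delta_{m/n}$ have a vague limit $Y(s)\dd s/s$, with
$|Y(s)|\le s^{-\lambda}$. By Lemma \ref{lemma:coef}(a), where \eqref{eq:row}
controls the small values of $m/n$,
\[
Y_k(t)+\int_0^t\kappa(s/t)Y(s)\frac{\dd s}{s}\to0,
\]
uniformly for $t\le k/n$ in compact subsets of $(0,\infty)$. Hence $Y_k$ converges
in this sense to a continuous version of $Y$, which solves \eqref{eq:limit} and
satisfies $|Y(1)|=1$. Thus $Y$ is a nonzero function of the form \eqref{eq:modes}.
If $\tau=\infty$, this contradicts $|Y(t)|\le t^{-\lambda}$ as $t\to\infty$, because
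$\lambda>\lambda_0$. If $\tau<\infty$, dominated convergence gives
$P_ky\to\tau^\lambda Y(\tau\,\cdot)\ne0$, again a contradiction.

To see that $DG(\theta)$ is onto, let $\|g\|<\infty$, solve
$D\Theta_k(\theta)y=((g_j)_{d<j\le k},0)$, and take a coordinatewise
subsequential limit.
\end{proof}

\begin{lemma} \label{lemma:local}
If $\theta$ is nondegenerate, then there are $\rho\in(0,1]$ and
$\varepsilon_k\to0$ with the following properties. For $k$ large and $z\in\R^k$
with $|z|_\infty\le\rho$ we have $\|D\Theta_k(\theta+z)^{-1}\|\le C$. If, in
addition, $\Theta_k(\theta+z)-\Theta_k(\theta)=(0,k^{\lambda-1/2}h)$, then
\begin{equation} \label{eq:shape}
\big|\sqrt k\,z_j-h(j/k)\big|\le\varepsilon_k(1+\|h\|_2)^2(k/j)^\lambda,
\qquad j\le k.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lemma:coef}(b) and \eqref{eq:row},
$\|D\Theta_k(\theta+z)-D\Theta_k(\theta)\|\le C|z|_\infty$. For small $\rho$ this
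gives the first claim, and also
\[
\|D\Theta_k(\theta)z-(0,k^{\lambda-1/2}h)\|\le C|z|_\infty\|z\|.
\]
Decreasing $\rho$ if necessary, we get $\|z\|\le Ck^{\lambda-1/2}\|h\|_2$, so the
right-hand side is at most $Ck^{2\lambda-1}\|h\|_2^2$.

Let $y^h_j=k^{-\lambda}h(j/k)$. For fixed $h$ we have $P_ky^h\to h$. For
$j\le\delta k$, \eqref{eq:row} with $\alpha=\lambda_0$ gives
$j^\lambda|DG_j(\theta)y^h|\le C\delta^{\lambda-\lambda_0}\|h\|_2$. For
$\delta k<j\le k$ the same quantity tends to 0 uniformly, by Lemma
\ref{lemma:coef}(a) and since $h$ solves \eqref{eq:limit}. As $\cN_r$ has finite
dimension, $\|D\Theta_k(\theta)y^h-(0,h)\|\le o(1)\|h\|_2$ uniformly in $h$.
Lemma \ref{lemma:inverse} now yields
\[
\|k^{1/2-\lambda}z-y^h\|\le o(1)\|h\|_2+Ck^{\lambda-1/2}\|h\|_2^2,
\]
which implies \eqref{eq:shape}.
\end{proof}

\subsection{Nondegeneracy}

\begin{proposition} \label{prop:nondeg}
The sequence $\theta$ is a.s.~nondegenerate.
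\end{proposition}

\begin{proof}
\emph{Step 1. Every regular $\theta$ can be made nondegenerate by changing
finitely many coordinates.}

Put $q=2r+1$, $\sigma=1-\lambda$ and $K(t)=t_+^{p-1}/\Gamma(p)$. The function
$M(t)=\sum_{a\ge0}t^{ap}/\Gamma(ap+1)$ solves $M=1+K*M$ on $[0,\infty)$. The renewal
theorem applied to $e^{-t}M(t)$ gives $M(t)\sim e^t/p$, and then
$M'=K'*M=O(e^t)$. Let $\Phi(t)=\int_0^tM$, and let $\Phi_n(t)$ be $\Phi(t)$ for
$t\le n$ and $\Phi(n)e^{t-n}$ for $t>n$. Choose $c$ such that $ce^{x_j}/j\to1$, and
define $R=R_n\to\infty$ by $\sum_{b=1}^qK(bR)=n$. We replace the points $x_j$ by
\[
\xi_j=-(q+1-j)R\quad(j\le q),\qquad\xi_j=\Phi_n^{-1}(ce^{x_j}/n)\quad(j>q).
\]
This sequence is increasing, and for each $n$ only finitely many of its spacings
differ from the $\Delta_j$. We show that it is nondegenerate for $n$ large.

Let $N_n(t)=\#\{j>q:\xi_j\le t\}$ and $V_n(t)=\sum_iK(t-\xi_i)$. From
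$ce^{x_j}/j\to1$ we get $\sup_{t\ge0}e^{-t}|N_n(t)/n-\Phi(t)|\to0$. Hence,
uniformly in $t\ge0$,
\[
\frac{V_n(t)}n=\frac1n\sum_{b=1}^qK(t+bR)+\frac{(K'*N_n)(t)}{n}=M(t)(1+o(1)).
\]
Integrating by parts we see that the measures
$\nu_n=\sum_{j>q}\delta_{\xi_j}/V_n(\xi_j)$ satisfy
\begin{equation} \label{eq:nu}
\nu_n(J)-|J|\to0\quad\text{uniformly over intervals }J\subset[0,\infty)
\text{ with }|J|\le1.
\end{equation}

The functions $(s+b)^{p-1}$, $1\le b\le q$, have nonzero Wronskian at $s=0$. Indeed,
since $q<p$, it is a nonzero multiple of a Vandermonde determinant. So their span
has a basis $g_a(s)=s^a+O(s^q)$, $0\le a<q$. The functions $R^ag_a(t/R)$ then form a
basis of the span of $K(t-\xi_1),\ldots,K(t-\xi_q)$ on $[0,\infty)$. They converge
locally uniformly to $t^a$, and together with their derivatives they are bounded by
$C(1+t)^{p-1}$, uniformly in $n$.

Suppose that for infinitely many $n$ the operator $DG$ of the modified sequence has
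a nonzero kernel element $y$. Put
\[
v_j=-\sum_{m\ge j}(\xi_{m+1}-\xi_m)y_m,\qquad u_n(t)=\sum_iv_iK(t-\xi_i).
\]
For fixed $n$ we have $v_j=O(j^{-\lambda})$, and hence $u_n(t)=O(e^{\sigma t})$.
The derivative of $\xi_j-\xi_i$ in the direction $y$ is $v_j-v_i$. So the vanishing
of the derivative of $T_{j-1}$ for $j>q$ reads $v_jV_n(\xi_j)=u_n(\xi_j)$, and
therefore
\begin{equation} \label{eq:un}
u_n=\phi_n+K*(u_n\nu_n)\ \text{ on }[0,\infty),\qquad
\phi_n(t)=\sum_{i\le q}v_iK(t-\xi_i).
\end{equation}
If $u_n$ vanished on $[0,\infty)$, then $v$ and $y$ would vanish. So we may
normalize $\sup_{t\ge0}e^{-\sigma t}|u_n(t)|=1$, and choose $t_n\geq 0$ with
$e^{-\sigma t_n}|u_n(t_n)|\ge1/2$. By \eqref{eq:nu} and \eqref{eq:un} the $\phi_n$
are uniformly bounded on $[0,1]$, so their coefficients in the above basis are
bounded. Thus $|u_n'(t)|\le Ce^{\sigma t}$, and along a subsequence $\phi_n$ tends
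to a polynomial $\sum_{a<q}c_at^a$.

If $t_n$ is bounded along a further subsequence, then in the limit we obtain
$u\not\equiv0$ with $|u(t)|\le e^{\sigma t}$ and $u=\sum_{a<q}c_at^a+K*u$ on
$[0,\infty)$. Its Laplace transform $\mathcal Lu$ satisfies
\[
(1-w^{-p})\,\mathcal Lu(w)=\sum_{a<q}c_a\,a!\,w^{-a-1},\qquad\Re w>\sigma.
\]
The left-hand side vanishes at the $q$ distinct points $\omega_l$, $|l|\le r$, which
lie in this half-plane by \eqref{eq:lambda}. So all the $c_a$ are 0 and $u\equiv0$,
a contradiction.

If $t_n\to\infty$, then a subsequence of $e^{-\sigma t_n}u_n(t_n+\cdot)$ converges to
some $u\not\equiv0$ with $|u(t)|\le e^{\sigma t}$ and $u=K*u$ on $\R$. The bounded
function $e^{-\sigma t}u(t)$ is then invariant under convolution with the integrable
function $e^{-\sigma t}K(t)$. By \eqref{eq:lambda} the Fourier transform
$(\sigma+\ii s)^{-p}$ of the latter never equals 1. By Wiener's lemma
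$\delta_0-e^{-\sigma t}K(t)\dd t$ has a convolution inverse among the finite
measures. So $u\equiv0$, again a contradiction.

\smallskip
\emph{Step 2. Analytic dependence on finitely many coordinates.}

Let $\theta^*$ be nondegenerate, let $z$ be a real sequence supported on
$\{1,\ldots,m_0\}$, and put $L(s)=DG(\theta^*+sz)$. By Lemma \ref{lemma:coef}(b),
applied at each real $s$, and by Cauchy's estimates, $L$ is analytic in operator norm
in a strip around the real axis. For real $s$, Lemma \ref{lemma:coef}(a) gives
\[
j^\lambda\sum_{m\le j}|a_{jm}(\theta^*+sz)-a_{jm}(\theta^*)|\,m^{-\lambda}\to0
\quad\text{as }j\to\infty.
\]
Indeed, for $m\le\delta j$ we use \eqref{eq:row}, while for larger $m$ the two
sequences have the same $\Delta_m$, and the $b_{jm}$ have the same limit. So
$L(s)-L(0)$ is compact for real $s$, and by analyticity in the whole strip.
Moreover, $L(0)$ is invertible by Lemma \ref{lemma:inverse}.

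The analytic Fredholm theorem \cite[Theorem VII.1.9]{Kato} states that for an
analytic family of compact operators on a Banach space, indexed by a domain, 1 is an
eigenvalue either everywhere or only on a discrete set. Applied to
$L(0)^{-1}(L(0)-L(s))$, it shows that $\theta^*+sz$ is degenerate for at most
countably many real $s$.

The degenerate sequences form a Borel set, because a kernel element is determined
recursively, and continuously in $\theta$, by its first $d$ coordinates. Fix
$(\theta_j)_{j>m_0}$. Integration in polar coordinates shows that if one choice of
$(\theta_1,\ldots,\theta_{m_0})$ is nondegenerate, then Lebesgue almost every choice
is. By Fubini's theorem, the degenerate sequences that can be made nondegenerate by
changing the first $m_0$ coordinates have probability 0. By Step 1 the union of these
sets over $m_0$ contains all the degenerate sequences.
\end{proof}

\subsection{The conditional law of the spacings} \label{sub:main}

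\begin{proof}[Proof of Theorem \ref{thm:structure}(ii).]
We perform a Cameron--Martin type change of variables that leaves the plot fixed.
Let $h\in\cN_r$. On the open subset of $\R^k$ where $D\Theta_k$ is invertible,
consider the smooth vector field $(D\Theta_k)^{-1}(0,k^{\lambda-1/2}h)$. Its time-one
map $\Psi_k$ is a diffeomorphism of an open set $O_k$ onto its image, and
\[
\Theta_k\circ\Psi_k=\Theta_k+(0,k^{\lambda-1/2}h).
\]
In particular, $\Psi_k$ preserves $T_{d+1},\ldots,T_k$. Let
$\varphi(\theta)=\exp\sum_{j\le k}(\theta_j-e^{\theta_j})$ be the density of
$(\theta_1,\ldots,\theta_k)$, and put
\[
R_k=\frac{\varphi(\Psi_k\theta)}{\varphi(\theta)}\,|\det D\Psi_k(\theta)|
\ \text{ on }O_k,\qquad R_k=0\ \text{ elsewhere.}
\]
For $F\in\cF_{d,k}$ we have $\E R_kI(F)=\p(\Psi_k(F\cap O_k))\le\p(F)$, that is
\begin{equation} \label{eq:sub}
\E[R_k\mid\cF_{d,k}]\le1.
\end{equation}
We claim that
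\begin{equation} \label{eq:R}
R_k-R_k^0\stackrel{\p}{\longrightarrow}0,\quad\text{where }\
R_k^0=\exp\{-W_k(h)-\|h\|_2^2/2\}.
\end{equation}
This suffices. Indeed, $R_k^0$ is uniformly integrable, so $\E(R_k^0-R_k)_+\to0$.
Since $\E R_k\le1$ and $\E R_k^0\to1$, it follows that $\E|R_k-R_k^0|\to0$ and
$\E R_k\to1$. By \eqref{eq:sub}, $\E[R_k\mid\cF_{d,k}]\to1$ in mean. The same then
holds for $R_k^0$, which is the statement for $-h$.

To prove \eqref{eq:R} we may assume that $\theta$ is nondegenerate. By Lemma
\ref{lemma:local} the vector field has norm at most $Ck^{\lambda-1/2}\to 0$ on the
cube of radius $\rho$ around $\theta$. So for $k$ large the trajectory of $\theta$
stays in this cube up to time one, and $\theta\in O_k$. The vector
$z=\Psi_k\theta-\theta$ satisfies $\|z\|\le Ck^{\lambda-1/2}$ and \eqref{eq:shape}.

First we deal with the Jacobian. With $J_s=D\Theta_k(\theta+sz)$ we have
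\[
\log|\det D\Psi_k(\theta)|=\log\left|\frac{\det J_0}{\det J_1}\right|
=-\int_0^1\operatorname{tr}(J_s^{-1}J_s')\,\dd s.
\]
By Lemma \ref{lemma:coef}(a), (b), the $m$th column of $J_s'$ has norm at most
\[
C|z|_\infty\max_{j\ge m}j^\lambda\Delta_m\sqrt{m/j}\le C|z|_\infty\Delta_mm^\lambda.
\]
As $\|J_s^{-1}\|\le C$, the $m$th diagonal entry of $J_s^{-1}J_s'$ is at most
$C|z|_\infty\Delta_m$ in modulus. So the trace is $O(k^{\lambda-1/2}\log k)$, and
$|\det D\Psi_k(\theta)|\to1$ a.s.

Next, since $|z|_\infty\to0$,
\[
\log\frac{\varphi(\theta+z)}{\varphi(\theta)}
=-\sum_{j\le k}z_j(E_j-1)-\left(\frac12+o(1)\right)\sum_{j\le k}E_jz_j^2.
\]
Write $z_j=h(j/k)/\sqrt k+\zeta_j$. By \eqref{eq:shape}, and by Lemma
\ref{lemma:coef}(c) applied to the vector field along the trajectory,
\begin{equation} \label{eq:zeta}
\|\zeta\|=o(k^{\lambda-1/2}),\qquad
|\zeta_{j+1}-\zeta_j|\le Ck^{\lambda-1/2}j^{-\lambda-1}(1+E_j+E_{j+1}).
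\end{equation}
As $k^{2\lambda-1}\sum_{j\le k}E_jj^{-2\lambda}$ has bounded mean, the first bound and
the weak law of large numbers give $\sum E_jz_j^2\to\|h\|_2^2$ in probability. Also
$k^{-1/2}\sum h(j/k)(E_j-1)=W_k(h)+o_\p(1)$. It remains to show that
$\sum\zeta_j(E_j-1)\to0$ in probability, where $\zeta$ depends on the $E_j$.

Fix $N$ and cut $\{1,\ldots,k\}$ into $N$ consecutive blocks of length at most
$\lceil k/N\rceil$. Let $\Sigma_j$ be the sum of $E_i-1$ from the beginning of the
block of $j$ up to $j$, and sum by parts within each block. The $N$ boundary terms
are $o_\p(1)$ by the first bound in \eqref{eq:zeta}. By the second, the other terms
add up to at most $C$ times
\[
k^{\lambda-1/2}\sum_{j<k}j^{-\lambda-1}(1+E_j+E_{j+1})|\Sigma_j|.
\]
Since $\E\Sigma_j^2\le\min\{j,\lceil k/N\rceil\}$, the mean of this variable is
$O(N^{\lambda-1/2})$, uniformly in $k\geq N$. The random constant $C$ does not depend
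on $k$ or $N$, so letting $N\to\infty$ proves \eqref{eq:R}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}(i).]
Lemma \ref{lemma:local} describes only those spacings with the given plot that are
close to the observed ones. We therefore first reveal a discrete variable that
ensures closeness, and then show that it was not needed.

Write $\cF_k=\cF_{d,k}$ and $\cF_\infty=\sigma(T_j:j>d)$, and let $f\perp\cN_r$.
For an integer $N$ we have $W_k(f)=W_{Nk}(f_N)$, where
$f_N(t)=\sqrt Nf(Nt)I(t<1/N)$. By \eqref{eq:easy}
\[
\limsup_{k\to\infty}\E\big(W_k(f)-\E[W_k(f)\mid\cF_\infty]\big)^2
\le\|\Pi_{r_p}f_N\|_2^2.
\]
The right-hand side tends to 0 as $N\to\infty$, because $f_N\to0$ weakly. Fix $c>0$
and put $V_k=\max\{-c,\min\{W_k(f),c\}\}$. It follows that
\begin{equation} \label{eq:future}
V_k-\E[V_k\mid\cF_\infty]\to0\quad\text{in mean square.}
\end{equation}

Let $\varepsilon>0$. Choose a deterministic $\rho>0$ that is admissible in Lemma
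\ref{lemma:local} with probability at least $1-\varepsilon$. By Lemma
\ref{lemma:coef}(a) there is $m>d+1$ such that
\[
\p\Big(\sup_{j>m}\Big|\log\frac{H_j}{j\,\Gamma(p)}\Big|>\frac\rho2\Big)<\varepsilon.
\]
Put $\beta=(\lfloor\theta_j/\rho\rfloor)_{j\le m}$, a variable with countably many
values. Let $\theta'$ be a conditionally independent copy of $\theta$ given $\cF_k$
and $\beta$, mark its functions by a prime, and put
$z=(\theta_j'-\theta_j)_{j\le k}$. Then $|z_j|\le\rho$ for $j\le m$, and
$z_j=\log(H_j/H_j')$ for $m<j\le k$. So Lemma \ref{lemma:local} applies on an event of
probability at least $1-3\varepsilon-o(1)$, with
$h=h_k=\Pi_r(\sqrt k\,z_{\lceil k\,\cdot\,\rceil})$.

For $g\in\cN_r$ the variable
$\langle h_k,g\rangle=k^{-1/2}\sum g_{j,k}(\theta_j'-\theta_j)$ is the difference of two
variables with equal means and bounded variances. Hence $\|h_k\|_2=O_\p(1)$. On the
above event, \eqref{eq:shape} and the weak law of large numbers, applied to a basis
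of $\cN_r$, give
\[
\begin{split}
W_k'(f)-W_k(f)&=\frac1{\sqrt k}\sum_{j\le k}f_{j,k}E_j(e^{z_j}-1)\\
&=\frac1k\sum_{j\le k}f_{j,k}E_j\big(h_k(j/k)+o_\p(1)(k/j)^\lambda\big)
=\langle f,h_k\rangle+o_\p(1),
\end{split}
\]
where the $o_\p(1)$ inside the sum is uniform in $j$. Since $\langle f,h_k\rangle=0$,
the variable $\widetilde V_k=\E[V_k\mid\cF_k,\beta]$ satisfies
\begin{equation} \label{eq:label}
\limsup_{k\to\infty}\E(V_k-\widetilde V_k)^2
=\frac12\limsup_{k\to\infty}\E(V_k-V_k')^2\le6c^2\varepsilon.
\end{equation}

We can write $\widetilde V_k=\sum_b\phi_{k,b}I(\beta=b)$, where the $\phi_{k,b}$ are
$\cF_k$-measurable and bounded by $c$. As
$\E[\widetilde V_k\mid\cF_k]=\E[V_k\mid\cF_k]$,
\[
\begin{split}
\E\big|V_k-\E[V_k\mid\cF_k]\big|\le{}&\E\big|V_k-\E[V_k\mid\cF_\infty]\big|
+\E|V_k-\widetilde V_k|\\
&+c\sum_b\E\big|\p(\beta=b\mid\cF_\infty)-\p(\beta=b\mid\cF_k)\big|.
\end{split}
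\]
The variable $\beta$ does not depend on $k$, so the last sum tends to 0 by
martingale convergence and dominated convergence. Using \eqref{eq:future} and
\eqref{eq:label}, and letting $\varepsilon\downarrow0$, we see that the left-hand side
tends to 0. Finally we let $c\to\infty$ and use the uniform integrability of
$W_k(f)^2$.
\end{proof}

\subsection{Asymptotic normality}

\begin{proof}[Proof of Proposition \ref{prop:clt}.]
Here $p>0$ is arbitrary, and $n$ is again the sample size. For $i\le j\le k$
\[
\log\frac{X_{n+1-i,n}}{X_{n-j,n}}=\gamma Y_{ij}+\delta_{ij},\qquad
Y_{ij}=x_{j+1}-x_i,\quad\delta_{ij}=\log\frac{\ell(U_{i,n})}{\ell(U_{j+1,n})}.
\]
Fix $0<\varepsilon<\min\{1,1/p\}$. The index of $A$ is nonnegative, so by the Potter
bounds \cite[Theorem 1.5.6]{BGT}, for each $\alpha>0$ we have
$A(uv)\le CA(v)u^{-\alpha}$ for $u\le1$ and $v$ small. Summing \eqref{eq:second} over
dyadic intervals we get $|\log(\ell(uv)/\ell(v))|\le CA(v)u^{-\varepsilon}$. Thus, with
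probability tending to 1,
\[
|\delta_{ij}|\le\eta_n\,j^{-1/2}e^{\varepsilon Y_{ij}}\quad\text{for all }i\le j\le k,
\qquad\eta_n=C\max_{j\le k}\sqrt j\,A(U_{j+1,n}).
\]
Recall that $nU_{k+1,n}/k\to1$ in probability, and that
$\max_jj/(nU_{j,n})=O_\p(1)$. The Potter bound with $\alpha=1/2$ therefore gives
$\eta_n=O_\p(\sqrt kA(k/n))=o_\p(1)$.

For $a>0$ and $a+\delta\ge0$ the difference $|(a+\delta)^p-a^p|$ is at most
$|\delta|a^{p-1}$ if $p\le1$, and at most $C(|\delta|a^{p-1}+|\delta|^p)$ if $p>1$.
So, with probability tending to 1, for all $j\le k$
\[
|\widehat\gamma_j^{\,p}-\gamma^p\,\overline T_j|\le\frac{C\eta_n}{\sqrt j}\cdot
\frac1j\sum_{i\le j}\big(Y_{ij}^{p-1}e^{\varepsilon Y_{ij}}+e^{p\varepsilon Y_{ij}}\big).
\]
For fixed $j$ the $Y_{ij}$ are distributed as an ordered standard exponential sample,
so the last average has a finite mean that does not depend on $j$. Since
$\int t^{-1/2}|\mu|(\dd t)<\infty$, it follows that
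\[
\sqrt k\int\big|\widehat\gamma_{\lceil kt\rceil}^{\,p}
-\gamma^p\,\overline T_{\lceil kt\rceil}\big|\,|\mu|(\dd t)
\stackrel{\p}{\longrightarrow}0.
\]
By Lemma \ref{lemma:lin} the root mean square of
$\sqrt k(\overline T_{\lceil kt\rceil}-1)I(t>d/k)-pW_k(\psi_t)$ is at most
$Ct^{-1/2}$, and it tends to 0 for each $t$. By dominated convergence
\[
\sqrt k\int_{(d/k,1]}\big(\widehat\gamma_{\lceil kt\rceil}^{\,p}-\gamma^p\big)\,
\mu(\dd t)=p\gamma^pW_k(f_\mu)+o_\p(1).
\]
We divide by $\mu((d/k,1])\to1$ and apply the delta method to $x\mapsto x^{1/p}$.
\end{proof}

\end{document}
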